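# ARBITRARILY HIGH ORDER APPROXIMATION OF CONSTANT COEFFICIENT LINEAR CONTROL PROBLEMS WITH POLYHEDRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Q$ be a polytope, let $A,B,H,R$ be constant matrices, and let $b,h,q,y$ be $C^\infty$ functions of time. Writing $w=(x,u)$, consider the problem:

$$\text{Minimize}\quad \int_0^1\left(\tfrac12|Rw-y|^2+q\cdot w\right)dt$$

$$\text{Subject to}\quad \dot x=Ax+Bu+b,\qquad u\in Q,\qquad Hw\le h.$$

We prove that, for every $\gamma$, each feasible control can be replaced by a piecewise polynomial control with $N$ pieces, values in $Q$, and degree depending only on $\gamma$, with error $O(N^{-\gamma})$. The error comprises the increase in cost, the displacement of the terminal point, and the $L^2$ violation of $Hw\le h$. Singular arcs, chattering, and state constraints of any order are permitted.

For pure state constraints satisfying a Slater condition, the optimal value is approached at every order by exactly feasible controls. If moreover the data are polynomials and the cost contains a positive multiple of $|u|^2$, the optimal control itself is approximated in $L^2$, by pieces of degree less than $d$, at every order below $d$.

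The break points must be adapted to the problem. We prove that they exist but give no algorithm for finding them. An example shows that arbitrary order can fail when $R$ is a polynomial in $t$.

## Introduction

A control problem is nearly always solved by replacing it with a mathematical program, and one wants to know how large that program must be. Van Slyke [19] treats linear control problems as generalized linear programs and discretizes them by first differences. He closes by observing that, for a fixed control, Runge-Kutta formulas would improve the error to $(\Delta t)^4$ without changing the form of the program.

The control, however, is not fixed. A high order formula helps only if some nearly optimal control is smooth between a moderate number of break points, and optimal controls can be very irregular. Fuller's control for $\ddot x=u$, $|u|\le1$, with cost $\int x^2$, switches infinitely often [9]. With a triangle as control set the switchings become chaotic [24]. A state constraint of third order may be touched infinitely often [15]. All three examples have constant coefficients, polyhedral constraints, and convex cost. We show that in this setting no such phenomenon limits the order of approximation.

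The problem we study is

$$\text{Minimize}\quad \mathcal J(x,u)=\int_0^1\left(\tfrac12|Rw-y(t)|^2+q(t)\cdot w\right)dt,\qquad w=(x,u),\tag{1}$$

$$\text{subject to}\quad \dot x=Ax+Bu+b(t),\qquad u(t)\in Q,\qquad Hw(t)\le h(t),\tag{2}$$

together with end conditions. The matrices are constant and otherwise arbitrary, and $Q$ is a bounded polyhedron. For $R=0$ this is a continuous linear program, of the kind introduced by Bellman [1].

If the data are of class $C^d$, $d\ge6$, then $N$ polynomial pieces of degree less than $d$ suffice to reach the cost, the terminal point, and the constraints of any feasible control to within $O(N^{-d/12})$. The precise statement is Theorem III.2.1. Thus, for $C^\infty$ data and any $\delta>0$, accuracy $\varepsilon$ requires only $O(\varepsilon^{-\delta})$ control variables.

Earlier estimates either have low order or restrict the problem. Veliov [20] obtains order two for linear systems without state constraints, and [21] gives orders above one for certain affine systems. Hager [10] obtains higher orders when the solution is smooth and a coercivity condition holds. Scarinci and Veliov [17] assume a bang-bang solution with a growth condition on the switching function. Dontchev and Hager [6] analyze Euler's method under state constraints, assuming coercivity and independence. Caponigro, Ghezzi, Piccoli and Trélat [3] obtain rates in the presence of chattering by penalizing total variation.

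Finitely many smooth pieces are known to suffice for separated continuous linear programs (Pullan [13]; see also Weiss [22]). The same holds for complementarity systems with the P-property (Shen and Pang [18]). Fuller's example rules out such a theorem for (1)-(2). To my knowledge no published estimate gives an order above two for the whole class.

Our argument starts from complementary slackness. Let $\mu_i$ be the slacks and $s_i$ the prices along an optimal solution, so that $\mu_is_i=0$ at each instant. For a time interval $J$ put

$$G(J)=\frac1{|J|}\sum_i\int_J\mu_i\int_Js_i .$$

This is the duality gap produced by averaging the primal and dual solutions over $J$. Each quadratic term of the cost adds to $G(J)$ the squared distance of the corresponding variable from the polynomials. We prove that few intervals have a large gap, by induction on the number of variables.

When a short interval is magnified, the differential equations tend to homogeneous ones. Under further magnification these either break into smaller systems, to which the induction applies, or else the relevant state and adjoint variables all vanish at the point being magnified. An orthogonality argument shows that the second alternative occurs only on a countable set.

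Three limitations should be noted. First, the matrices must be constant: Section III.4 gives convex problems with polynomial coefficients whose best possible order is at most a number arbitrarily close to four. Second, the constants are obtained by compactness, and we have no bound for them. Third, we do not construct the mesh from the data.

Chapter I defines complementary systems and proves an interior estimate for the gap. Chapter II proves the main regularity theorem. Chapter III applies it to (1)-(2). Statements and formulas share one numbering within each section, with a Roman numeral prefixed when we refer to another chapter. Proofs are closed by the mark ///.

## Chapter I: Complementary Systems of Differential Equations

**0. Some Notation:** We write $\partial$ for $d/dt$ in the sense of distributions. The letters $I,J$ denote compact intervals, $|J|$ is the length of $J$, and $\lambda J$ is the concentric interval $\lambda$ times as long. The *dyadic subintervals of $I$ of generation $m$* are those obtained by $m\ge0$ successive bisections.

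In Chapters I and II we fix an integer $d\ge1$ and a number $\theta$ with

$$\frac1{2d+1}<\theta\le1 .$$

The relation $X\lesssim Y$ means $X\le CY$, with $C$ independent of the solution and of the intervals under discussion. We write $X\approx Y$ if this holds in both directions.

**1. Systems, Solutions, and Gaps:**

**1.1 Definition:** A *system* on $n$ indices consists of a partition $\{1,\dots,n\}=\mathcal C\cup\mathcal L$, a nonzero polynomial $\Delta$, and two real polynomial matrices $P,\widetilde P$ with $n$ rows. Each matrix has independent columns over the rational functions, together they have $n$ columns, and

$$P(\zeta)^T\widetilde P(-\zeta)=0 .$$

**1.2 Definition:** A *solution* on an open interval $\Omega$ is a pair $\mu,s$ of $n$-vectors of distributions with the following properties.

(a) There are vectors of distributions $z,\tilde z$ with $\Delta(\partial)\mu=P(\partial)z$ and $\Delta(\partial)s=\widetilde P(\partial)\tilde z$.

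(b) For $i\in\mathcal C$, $\mu_i$ and $s_i$ are nonnegative measures, and for every $J\subset\Omega$
$$\lim_{r\to0}\frac1r(\mu_i\otimes s_i)\{(t,t')\in J\times J:\ |t-t'|\le r\}=0 .$$

(c) For $i\in\mathcal L$, $\mu_i\in L^2_{\rm loc}$ and $s_i=-c_i\mu_i$ for a constant $c_i>0$.

**Remarks:** Condition (b) is complementary slackness. It holds for bounded nonnegative functions with $\mu_is_i=0$, by the continuity of translation in $L^1$.

The constants $c_i$ belong to the solution and not to the system. Our estimates will therefore not depend on them.

Multiplying $\Delta$ by $\zeta^d$, we may assume that $\zeta^d$ divides $\Delta$. We may then subtract a polynomial of degree less than $d$ from any $\mu_i$, $i\in\mathcal L$, adjust $s_i$ accordingly, and still have a solution.

**1.3 Definition:** Let $J\subset\Omega$. For $i\in\mathcal C$ put $a_i=\mu_i(J)/|J|$ and $b_i=s_i(J)/|J|$. For $i\in\mathcal L$ put

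$$a_i=\min_{\deg f<d}\Big(\frac1{|J|}\int_J|\mu_i-f|^2\Big)^{1/2},\qquad b_i=c_ia_i ,$$

where $f$ ranges over polynomials. The *gap* of $J$ is

$$G(J)=|J|\sum_ia_ib_i .$$

Suppose $g=G(J)/|J|>0$. A *scaling* on $J$ is a choice of positive numbers $\alpha_i\ge a_i$, $\beta_i\ge b_i$ such that $\alpha_i\beta_i=g$ for all $i$, and $\beta_i=c_i\alpha_i$ for $i\in\mathcal L$.

Scalings exist. For $i\in\mathcal L$ we must take $\alpha_i=(g/c_i)^{1/2}$. For $i\in\mathcal C$ we may take any positive $\alpha_i$ between $a_i$ and $g/b_i$, with $g/0=\infty$. It is also immediate that

$$G(J')\le\frac{|J|}{|J'|}\,G(J)\qquad\text{if }J'\subset J.\tag{1.4}$$

**2. Bases and the Flux:** A set $\mathcal B$ of indices is a *basis* if the corresponding rows $P_{\mathcal B}$ of $P$ form a nonsingular matrix. Let $\mathcal N$ be its complement and let $T=P_{\mathcal N}P_{\mathcal B}^{-1}$ be the tableau. By 1.1,

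$$\widetilde P_{\mathcal B}(\zeta)=-T(-\zeta)^T\widetilde P_{\mathcal N}(\zeta),$$

so $\widetilde P_{\mathcal N}$ is nonsingular.

Let $D_0$ be the product of all nonzero maximal minors of $P$ and $\widetilde P$, multiplied by a constant so that $D=\Delta D_0$ is monic. Let $M=\deg D$. For every basis, $D_0(\zeta)T(\pm\zeta)$ are polynomial matrices, and 1.2(a) gives

$$D(\partial)\mu_{\mathcal N}=[D(\zeta)T(\zeta)]_{\zeta=\partial}\ \mu_{\mathcal B},\qquad D(\partial)s_{\mathcal B}=-[D(\zeta)T(-\zeta)^T]_{\zeta=\partial}\ s_{\mathcal N}.\tag{2.1}$$

If $T_{ji}\ne0$, let $e_{ji}$ be its degree, that is, the degree of its numerator less that of its denominator.

**2.2 Lemma:** *Given positive numbers $r,\alpha_1,\dots,\alpha_n$, there is a basis such that $r^{-e_{ji}}\alpha_i\le\alpha_j$ whenever $T_{ji}\neq0$.*

**Proof:** Choose $\mathcal B$ to maximize $r^{-\deg\det P_{\mathcal B}}/\prod_{i\in\mathcal B}\alpha_i$. By Cramer's rule, a pivot on $T_{ji}$ multiplies this quantity by $r^{-e_{ji}}\alpha_i/\alpha_j$. ///

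In linear programming the primal and dual variables lie in orthogonal spaces. Here their product is, in a suitable sense, a derivative. Put $\rho_0(t,t')=\sum_i\mu_i(t)s_i(t')$.

**2.3 Lemma (Flux):** *There is a distribution $F$ on $\Omega\times\Omega$ such that*

$$D(\partial_t)D(\partial_{t'})\rho_0=(\partial_t+\partial_{t'})F .$$

*Let $J\subset\Omega$ have length $r\le3$. Let $\Phi$ be a test function supported in $J\times J$ whose derivatives of each order $a$, up to an order determined by the system, are bounded by $r^{-a}$. Then*

$$|\langle F,\Phi\rangle|\lesssim r^{2-2M}G(J).$$

**Proof:** Let $\xi,\zeta$ stand for $\partial_t,\partial_{t'}$. For each basis define a matrix $\Theta$ by

$$(\xi+\zeta)\,\Theta(\xi,\zeta)=D_0(\xi)D_0(\zeta)\big(T(\xi)-T(-\zeta)\big).$$

The right side is a polynomial which vanishes for $\zeta=-\xi$, so $\Theta$ is a polynomial matrix. Put

$$F=\sum_{j\in\mathcal N,\ i\in\mathcal B}\Delta(\xi)\Delta(\zeta)\Theta_{ji}(\xi,\zeta)\ \mu_i(t)s_j(t').\tag{2.4}$$

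The asserted identity follows from (2.1).

The distribution $F$ does not depend on the basis. Indeed, by 1.2(a) it is obtained from $z$ and $\tilde z$ by the operator matrix $\widetilde P_{\mathcal N}(\zeta)^T\Theta\,P_{\mathcal B}(\xi)$. The product of this matrix with $\xi+\zeta$ is $D_0(\xi)D_0(\zeta)\widetilde P(\zeta)^TP(\xi)$, in which no basis appears.

We may therefore choose the basis to suit $J$. Take a scaling on $J$ and the basis given by 2.2. For $i\in\mathcal L$, subtract from $\mu_i$ its best polynomial on $J$. This does not change (2.4), because $\zeta^d$ divides $\Delta$. The total variations of $\mu_i$ and $s_j$ on $J$ are now at most $r\alpha_i$ and $r\beta_j$.

The operator in the $(j,i)$ term of (2.4) has order at most $2M+e_{ji}-1$. That term therefore contributes at most a constant times

$$r^{1-2M-e_{ji}}(r\alpha_i)(r\beta_j)\le r^{3-2M}\alpha_j\beta_j=r^{2-2M}G(J).$$

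If $G(J)=0$, argue in the same way with an arbitrarily small positive number in place of $g$. ///

**3. An Interior Estimate:** We now show that complementary slackness survives averaging over short intervals.

Let $I\subset\Omega$ with $|I|\le3$. Subtract from each $\mu_i$, $i\in\mathcal L$, its best polynomial on $I$. Define the nonnegative measure

$$\rho(t,t')=\sum_{i\in\mathcal C}\mu_i(t)s_i(t')+\frac12\sum_{i\in\mathcal L}c_i|\mu_i(t)-\mu_i(t')|^2,$$

and put

$$E(\lambda,r)=\frac1r\,\rho\{(t,t')\in\lambda I\times\lambda I:\ |t-t'|\le r\}.$$

**3.1 Theorem:** *For each $\lambda<1$ there is a constant $C$, depending only on $\lambda$, $d$ and the system, such that*

$$E(\lambda,r)\le C\,(r/|I|)^{1/2}G(I)\qquad(0<r\le|I|).$$

*In particular $G(J)\le C(|J|/|I|)^{1/2}G(I)$ for $J\subset\lambda I$.*

**Proof:** Write $\ell=|I|$ and $G=G(I)$. We use four elementary facts.

* $G(J)\le\rho(J\times J)/|J|$, as one sees by taking $f$ in 1.3 to be the mean of $\mu_i$. Thus the second assertion follows from the first.
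* $\rho=\rho_0+\sigma(t)+\sigma(t')$, where $\sigma=\frac12\sum_{\mathcal L}c_i\mu_i^2$ and $\int_I\sigma\le G$.
* $E(1,r)\le(\ell/r)G$.
* $E(1,r)\to0$ as $r\to0$, by 1.2(b) and the continuity of translation in $L^2$.

Fix $\lambda<\lambda'\le1$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, equal to 1 on $\lambda I$, supported in $\frac12(\lambda+\lambda')I$, and obtained by rescaling a fixed function. Let $r\le r_0=(\lambda'-\lambda)\ell/40$. For any function $\omega$ write $\omega_r(x)=r^{-1}\omega(x/r)$.

Suppose $\omega=\kappa^{(2M)}$, where $\kappa$ is a fixed test function on $(-1,1)$. We assert that

$$|\langle\rho,\ \chi(t)\,\omega_r(t'-t)\rangle|\lesssim\frac r\ell\big(E(\lambda',4r)+G\big).\tag{3.2}$$

Apply the identity of 2.3 to $\Phi=\chi(t)\kappa((t'-t)/r)$. We have $(\partial_t+\partial_{t'})\Phi=\chi'(t)\kappa((t'-t)/r)$. A partition of unity in $t$ splits this function into pieces supported in squares $J\times J$, where the intervals $J\subset\lambda'I$ have length $4r$ and bounded overlap. Hence

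$$|\langle\rho_0,D(-\partial_t)D(-\partial_{t'})\Phi\rangle|\lesssim\ell^{-1}r^{2-2M}\sum_JG(J)\lesssim\ell^{-1}r^{2-2M}E(\lambda',4r).$$

On the other hand,

$$r^{2M-1}D(-\partial_t)D(-\partial_{t'})\Phi=(-1)^M\chi(t)\,\omega_r(t'-t)+O(1/\ell),$$

with the remainder supported in the support of $\Phi$. There $|\rho_0|$ has mass $\lesssim r(E(\lambda',4r)+G)$. This proves (3.2) with $\rho_0$ in place of $\rho$. Since $\int\omega=0$, the term $\sigma(t)$ contributes nothing and $\sigma(t')$ contributes $O(rG/\ell)$. So (3.2) holds.

Now let $\varphi\ge0$ be a test function on $(-1,1)$ with $\varphi\ge1$ on $[-\frac12,\frac12]$. Put $r_\nu=2^{-\nu}r_0$ and

$$y_\nu=\langle\rho,\ \chi(t)\,\varphi_{r_\nu}(t'-t)\rangle .$$

Then $E(\lambda,r_\nu/2)\le2y_\nu$ and $y_\nu\to0$. Also $y_\nu\lesssim G$ for $\nu\le2M$.

Define numbers $A_a$ by $\sum_aA_aX^a=\prod_{j=0}^{2M-1}(X-2^{-j})$. The function $\omega=\sum_aA_a\varphi_{2^{-a}}$ has vanishing moments of all orders less than $2M$, so it has the form $\kappa^{(2M)}$. By (3.2),

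$$\Big|\sum_aA_ay_{\nu+a}\Big|\lesssim2^{-\nu}\big(E(\lambda',4r_\nu)+G\big).\tag{3.3}$$

This is a linear recurrence with the simple characteristic roots $1,\frac12,\dots,2^{1-2M}$. We use it twice.

First take $\lambda'=1$. The right side is $O(G)$, so $y_\nu\lesssim(\nu+1)G$. Thus $E(\lambda,r)\lesssim(1+\log(\ell/r))G$ for each $\lambda<1$.

Next take $\lambda'<1$ and insert the bound just obtained. The right side of (3.3) is now $O((\nu+1)2^{-\nu}G)$. The differences $y_{\nu+1}-y_\nu$ satisfy the recurrence with the root 1 removed, so they are $O(2^{-\nu/2}G)$. Since $y_\nu\to0$, summation gives $y_\nu\lesssim2^{-\nu/2}G$. This proves the theorem for $r\le r_0/2$, and the third fact above covers larger $r$. ///

## Chapter II: A Regularity Theory for Complementary Systems

**1. The Main Theorem:** This chapter is devoted to the following result.

**1.1 Theorem:** *For every system there is a constant $C$, depending only on the system, $d$ and $\theta$, such that for every solution on $\Omega$ and every $I$ with $|I|\le1$ and $3I\subset\Omega$,*

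$$\sum_JG(3J)^\theta\le C\,G(3I)^\theta .\tag{1.2}$$

*The sum extends over the dyadic subintervals of $I$ of all generations.*

In particular, at most $C(G(3I)/\eta)^\theta$ dyadic intervals have $G(3J)>\eta$. We may make $\theta$ as small as we wish by increasing $d$.

**1.3 Definition:** An interval $I$ with $3I\subset\Omega$ is *$m$-good* if it has a partition into dyadic subintervals $J$, of generations at most $m$, with

$$\sum G(3J)^\theta\le\tfrac12G(3I)^\theta .$$

A solution is *thin* if every $I\subset\Omega$ has finite partitions into dyadic subintervals $J$, with $3J\subset\Omega$, for which $\sum G(3J)^\theta$ is arbitrarily small.

**1.4 Lemma:** *If every dyadic subinterval of $I$ is $m$-good, then (1.2) holds with a constant depending only on $m$.*

**Proof:** Intervals with $G(3J)=0$, and their subintervals, contribute nothing and may be discarded. For any other interval the partition in 1.3 is proper.

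Partition $I$ as in 1.3, then partition each member, and so on. The sum over the $\nu$th stage is at most $2^{-\nu}G(3I)^\theta$. Every dyadic interval not discarded lies at most $m$ generations below a member $J$ of some stage. By (I.1.4), the intervals so related to a given $J$ contribute at most $C_mG(3J)^\theta$ in all. ///

Note also that if the series in (1.2) converges, then its sum over the $m$th generation tends to zero. Thus Theorem 1.1 for a given system implies that its solutions are thin.

**2. Magnification:** On short intervals every system resembles one of the following kind.

**2.1 Definition:** A *graded solution* is a pair $\mu,s$ satisfying I.1.2(b) and (c) with all $c_i=1$, for which there are integers $k_i$, a subspace $W\subset\mathbb R^n$, and an even integer $M>\max|k_i|$ such that

$$f=\big(\partial^{M-k_i}\mu_i\big)_i\ \text{ has values in }W,\qquad f^*=\big((-\partial)^{M+k_i}s_i\big)_i\ \text{ has values in }W^\perp .\tag{2.2}$$

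We call $k_i$ the *level* of the index $i$. After increasing $M$ we may add any common integer to the levels.

A graded solution is a solution in the sense of Chapter I. To see this, let $K\ge\max|k_i|$ be even and large, and take $\Delta=\zeta^{M+K}$. Let $P$ be $\operatorname{diag}(\zeta^{K+k_i})$ times a basis matrix of $W$, and let $\widetilde P$ be $\operatorname{diag}((-\zeta)^{K-k_i})$ times a basis matrix of $W^\perp$. In every tableau of this system $e_{ji}=k_j-k_i$.

A graded solution *splits* if the indices can be divided into two nonempty groups, each of which forms a graded solution by itself. The *distortion* of a scaling on $J$ is

$$\max_{i,j}\ \frac{\alpha_i|J|^{k_i}}{\alpha_j|J|^{k_j}} .$$

**2.3 Lemma:** *Consider a sequence of solutions of one system, intervals $I_\nu$ with $|I_\nu|\to0$ and $G(3I_\nu)>0$, and scalings on $3I_\nu$. There are a subsequence and a graded solution on $(-1,2)$, with the same indices, having the following properties.*

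*(a) If this graded solution is thin, then for some $m$ all sufficiently late $I_\nu$ of the subsequence are $m$-good.*

*(b) If the given solutions are one and the same graded solution, and the distortions tend to infinity, then the new graded solution splits.*

**Proof:** Let $I_\nu=[t_\nu,t_\nu+\ell]$, where we suppress the index $\nu$ on $\ell,\alpha,\beta$. Subtract the best polynomials on $3I_\nu$ and put

$$\mu^\nu_i(t)=\mu_i(t_\nu+\ell t)/\alpha_i,\qquad s^\nu_i(t)=s_i(t_\nu+\ell t)/\beta_i ,$$

treating measures as densities. On $[-1,2]$ the masses ($i\in\mathcal C$) and the squared $L^2$ norms ($i\in\mathcal L$) are at most 3, and $s^\nu_i=-\mu^\nu_i$ on $\mathcal L$. All gaps are multiplied by the common factor $3/G(3I_\nu)$.

Theorem I.3.1 gives $E(\lambda,r)\lesssim r^{1/2}$ for the magnified solutions, uniformly in $\nu$. In particular, for $i\in\mathcal L$, $\mu_i^\nu$ differs from its moving average of width $r$ by $O(r^{1/4})$ in $L^2_{\rm loc}$. So on a subsequence the components in $\mathcal L$ converge strongly in $L^2_{\rm loc}$, and those in $\mathcal C$ converge weakly as measures.

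The bound on $E$ passes to the limit on open strips, so the limit satisfies I.1.2(b). Moreover, for $J\subset(-1,2)$,

$$\limsup G^\nu(J)\le G^\infty(J).$$

If the limit is thin, choose a partition of $[0,1]$ with $\sum G^\infty(3J)^\theta<\frac12$. Since $G^\nu([-1,2])=3$, the corresponding partition of $I_\nu$ proves (a).

It remains to identify the limiting equations. Choose a basis by I.2.2 with $r=\ell$. On a subsequence it is always the same basis, and the bounded numbers $\ell^{-e_{ji}}\alpha_i/\alpha_j$ converge. Then

$$T^\nu_{ji}(\zeta)=\frac{\alpha_i}{\alpha_j}T_{ji}(\zeta/\ell)\ \longrightarrow\ T^\infty_{ji}(\zeta)=\tau_{ji}\zeta^{e_{ji}},\qquad \ell^MD(\zeta/\ell)\longrightarrow\zeta^M,$$

with constants $\tau_{ji}$. Since $\beta_j/\beta_i=\alpha_i/\alpha_j$, both equations (I.2.1) pass to the limit, with $\zeta^M$ and $T^\infty$ in place of $D$ and $T$.

Each minor of $T^\nu$ is a constant multiple of a fixed rational function of $\zeta/\ell$. Hence every minor of $T^\infty$ is a monomial or zero.

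Form the bipartite graph which joins $i\in\mathcal B$ to $j\in\mathcal N$ when $\tau_{ji}\ne0$. The minor belonging to a chordless cycle has exactly two nonzero terms, and these must have the same degree. So the alternating sum of the $e_{ji}$ around a chordless cycle vanishes. By cutting along chords, the same holds for every cycle. There are therefore integers $k_i$ with $e_{ji}=k_j-k_i$ on every edge. The limiting equations now give (2.2), with a larger $M$ and with

$$W=\{f:\ f_{\mathcal N}=\tau f_{\mathcal B}\}.$$

In case (b), $\tau_{ji}$ is a fixed multiple of the finite limit of $\alpha_i\ell^{k_i}/(\alpha_j\ell^{k_j})$, where the $k_i$ are the original levels. Pass to a subsequence on which all such ratios converge in $[0,\infty]$. Call two indices equivalent if their ratio has a finite positive limit. There are at least two classes, and $\tau_{ji}=0$ between different classes. Thus $W$ and $W^\perp$ decompose according to the classes, and the limit splits. ///

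**3. Balanced Intervals:** Lemma 2.3(b) lets us reduce the number of indices wherever some scaling has large distortion. We now show that this happens near all but countably many points.

Fix a graded solution and a number $m\ge1$. Call $J$ *balanced* if $G(J)>0$ and every scaling on $J$ has distortion at most $m$. Let $Z$ be the set of points each of whose neighborhoods contains a balanced interval. This set is closed in $\Omega$.

**3.1 Theorem:** *If $\mathcal C$ is not empty, then $Z$ is countable.*

**Proof:** Suppose $Z$ is uncountable. Constants in this proof may depend on $m$.

*Step 1: Sizes on a balanced interval.* There are arbitrarily short balanced intervals, and $\alpha_i=\sqrt g$ for $i\in\mathcal L$. So all indices of $\mathcal L$ have the same level, which we take to be 0.

Let $J$ be balanced, with length $r$. For $i\in\mathcal C$ we may vary $\alpha_i$ from $a_i$ to $g/b_i$ with the other factors fixed. If $n\ge2$ it follows that

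$$a_ib_i\ge g/m^2>0\qquad(i\in\mathcal C),\tag{3.2}$$

and for $n=1$ this is trivial. Hence, for some number $\alpha$,

$$a_i\approx\alpha r^{-k_i},\qquad b_i\approx(g/\alpha)\,r^{k_i}\qquad(i\in\mathcal C).$$

If $\mathcal L\ne\emptyset$ we may take $\alpha=g/\alpha=\sqrt g$.

If $\mathcal L=\emptyset$, put $K=\max_{\mathcal C}k_i$ and $K'=\max_{\mathcal C}(-k_i)$. Otherwise put $K=K'=\max_{\mathcal C}|k_i|$.

List the measures $\mu_i,s_i$, $i\in\mathcal C$, as one vector $v=(v_j)$, and call $\mu_i$ and $s_i$ *partners*. Give $\mu_i$ the *depth* $K-k_i$, and give $s_i$ the depth $K'+k_i$. Let $p_j\ge0$ be the depth of $v_j$. In both cases the relations above give

$$v_j(J)\lesssim r^{p_j}\sum_lv_l(J)\qquad\text{for balanced }J.\tag{3.3}$$

Indeed, $v_j(J)$ is comparable to $r^{p_j}$ times the mass of some component of depth zero.

*Step 2: The state variables vanish on $Z$.* Let $\Gamma\subset\mathbb R^{2|\mathcal C|}$ be the subspace of all vectors $\big(f_i,(-1)^{k_i}f^*_i\big)_{i\in\mathcal C}$ for which

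$$f\in W,\qquad f^*\in W^\perp,\qquad f^*_{\mathcal L}=-f_{\mathcal L}.$$

Let $\operatorname{pr}$ be the quotient map modulo $\Gamma$, and let $U_j$ be the unit vectors. By (2.2), the vector $(\partial^{M'+p_j}v_j)_j$ has values in $\Gamma$ for large $M'$. For $p\ge0$ define

$$v^{(p)}=\sum_{p_j=p}v_jU_j,\qquad X_p=\operatorname{pr}\sum_{p_j\ge p}\partial^{\,p_j-p}v_j\,U_j .$$

Then $X_0$ is a polynomial, $X_p=0$ for large $p$, and

$$\partial X_{p+1}=X_p-\operatorname{pr}v^{(p)} .\tag{3.4}$$

By induction on $p$, the $X_p$ with $p\ge1$ are functions of locally bounded variation, continuous except at atoms of $v$.

Let $Z_0$ be $Z$ with the countably many atoms of $v$ removed. Take balanced intervals $J$ shrinking to a point $t\in Z_0$. Average $X_p$ against a fixed test function, rescaled to have support in $J$ and integral one. After integration by parts, (3.3) bounds the result by a constant times $r^{p-1}\sum_lv_l(J)$. For $p\ge1$ this tends to zero, since $t$ is not an atom. Thus

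$$X_p(t)=0\qquad(t\in Z_0,\ p\ge1).\tag{3.5}$$

*Step 3: A basic solution for comparison.* Let $\mathcal K$ be the set of all $\operatorname{pr}\bar v$, where $\bar v$ is a nonnegative vector, supported on depth zero, in which no two partners are both positive. It is a finite union of closed polyhedral cones. We assert that $X_0(t)\in\mathcal K$ for all but countably many $t\in Z_0$. The depths of two partners add up to $K+K'$, and there are two cases.

Case I: $K+K'>0$. No two partners both have depth zero, so $\mathcal K$ is a convex cone. If $t<t'$ belong to $Z_0$, then (3.4) and (3.5) give

$$\int_t^{t'}X_0=\operatorname{pr}v^{(0)}([t,t'])\in\mathcal K .$$

Dividing by $t'-t$ proves the assertion at every point of $Z_0$ which is not isolated in $Z_0$.

Case II: $K+K'=0$. All depths vanish, and $\operatorname{pr}v=X_0(t)\,dt$. So the density of the absolutely continuous part of $v$ is mapped to $X_0(t)$ almost everywhere. By I.1.2(b) and Fatou's lemma, the densities of partners have product zero almost everywhere. Thus $X_0(t)\in\mathcal K$ almost everywhere, and by continuity everywhere.

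By Carathéodory's theorem, $\mathcal K$ is a finite union of sets

$$\Big\{\sum_{j\in S}\bar v_j\operatorname{pr}U_j:\ \text{all }\bar v_j>0\Big\}.$$

Here $S$ is a possibly empty set of components of depth zero, containing no pair of partners, and the vectors $\operatorname{pr}U_j$, $j\in S$, are independent. The polynomial $X_0$ lies in a given one of these sets on a finite union of points and intervals.

Hence there are a set $S$ and an open interval, containing uncountably many points of $Z_0$, on which $X_0(t)=\operatorname{pr}\bar v(t)$. The components of $\bar v=(\bar\mu,\bar s)$ are positive polynomials for $j\in S$ and zero otherwise. Choose three points $t_0<t_*<t_1$ of $Z_0$ in this interval.

*Step 4: Orthogonality.* Let $\delta=(\delta\mu,\delta s)$ equal $v-\bar v$ on $[t_0,t_1]$ and zero elsewhere. Let $Y_0=0$, and for $p\ge1$ let $Y_p$ be $X_p$ cut off in the same way. By (3.5) no boundary terms arise, so on the whole line

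$$\partial Y_{p+1}=Y_p-\operatorname{pr}\delta^{(p)}\qquad(p\ge0).$$

Apply $\partial^p$ and sum over $p$. We find that $(\partial^{p_j}\delta_j)_j$ has values in $\Gamma$.

Take Fourier transforms. For each real $\xi$ there are complex vectors $f,f^*$, in the complexifications of $W,W^\perp$, with $f^*_{\mathcal L}=-f_{\mathcal L}$ and

$$f_i=(\mathrm i\xi)^{K-k_i}\widehat{\delta\mu_i}(\xi),\qquad(-1)^{k_i}f^*_i=(\mathrm i\xi)^{K'+k_i}\widehat{\delta s_i}(\xi)\qquad(i\in\mathcal C).$$

Put $\Psi=\sum_{\mathcal C}\widehat{\delta\mu_i}\ \overline{\widehat{\delta s_i}}$. The relation $\sum_if_i\overline{f_i^*}=0$ becomes

$$(\mathrm i\xi)^K(-\mathrm i\xi)^{K'}\Psi(\xi)=|f_{\mathcal L}|^2\qquad(\xi\ne0).$$

Either $\mathcal L=\emptyset$ or $K=K'$. In both cases the continuous function $\Psi$ is nonnegative.

Let $\Lambda_r(x)=r^{-1}(1-|x|/r)_+$. Its transform is nonnegative and integrable, and tends to 1 as $r\to0$. Since $S$ contains no pair of partners, $\bar\mu_i\otimes\bar s_i=0$. Parseval's formula gives

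$$\frac1{2\pi}\int\Psi\widehat\Lambda_r+\sum_{i\in\mathcal C}\big\langle\bar\mu_i\otimes s_i+\mu_i\otimes\bar s_i,\ \Lambda_r(t-t')\big\rangle=\sum_{i\in\mathcal C}\big\langle\mu_i\otimes s_i,\ \Lambda_r(t-t')\big\rangle ,$$

where the brackets are integrals over $[t_0,t_1]^2$. The right side tends to zero by I.1.2(b). Every term on the left is nonnegative, so each tends to zero.

If $S\ne\emptyset$, it follows that the partner of a member of $S$ vanishes on $(t_0,t_1)$. If $S=\emptyset$, Fatou's lemma gives $\Psi\equiv0$, and then

$$0=\Psi(0)=\sum_{\mathcal C}\mu_i([t_0,t_1])\,s_i([t_0,t_1]).$$

In either case some $v_j$ vanishes on $(t_0,t_1)$. By (3.2) there is no balanced interval in $(t_0,t_1)$, which contradicts $t_*\in Z$. ///

**4. Proof of the Main Theorem:** We use induction on $n$, the case $n=0$ being empty. Assume Theorem 1.1 for all systems with fewer than $n$ indices.

**4.1 Lemma:** *Every graded solution with $n$ indices is thin.*

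**Proof:** If the solution splits, its gap is the sum $G'+G''$ of the gaps of two smaller systems. Since $(G'+G'')^\theta\le G'^\theta+G''^\theta$, the series (1.2) converges, and the solution is thin.

Now take any graded solution. There is an $m$ with the following property: if $|J|\le1/m$ and some scaling on $3J$ has distortion greater than $m$, then $J$ is $m$-good. Otherwise we could choose an exception for each $m$. By 2.3(b) these would produce a split solution, which is thin, and 2.3(a) would give a contradiction.

Define balanced intervals and $Z$ with this $m$. An interval with $G(3J)=0$ is trivially good. So every point outside $Z$ has a neighborhood in which all intervals are $m$-good.

Suppose $Z$ is countable, and let $I\subset\Omega$ and $\eta>0$. By I.3.1, $G(3J)\to0$ as $|J|\to0$, uniformly for $J\subset I$. For the $\nu$th point of $Z\cap I$, take the one or two dyadic intervals of a high generation which contain it, so that $G(3J)^\theta<2^{-\nu}\eta$ for each. Their union is a neighborhood of the point in $I$.

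Finitely many of these neighborhoods cover the compact set $Z\cap I$ with their relative interiors. Keep the maximal intervals among those used. They contribute less than $2\eta$.

The closure of the rest of $I$ is a finite union of dyadic intervals and does not meet $Z$. All sufficiently short intervals in it are $m$-good. By 1.4, its intervals of a high generation contribute less than $\eta$. So the solution is thin.

If $Z$ is uncountable, then $\mathcal C=\emptyset$ by 3.1. As in Step 1 of that proof, all levels may then be taken to be zero. In (2.2) we have $f=-f^*\in W\cap W^\perp$, so $\mu$ is a polynomial. Hence $G(3J)=O(|J|^{2d+1})$ on compact sets. The solution is thin because $(2d+1)\theta>1$. ///

**Proof of 1.1:** Take any system on $n$ indices. There is an $m$ such that, for every solution, every $I$ with $|I|\le1/m$ and $3I\subset\Omega$ is $m$-good. Otherwise a sequence of exceptions would produce, by 2.3, a graded solution. This is thin by 4.1, and 2.3(a) gives a contradiction.

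Lemma 1.4 now gives (1.2) for $|I|\le1/m$. For $|I|\le1$ we first bisect a bounded number of times and use (I.1.4). ///

## Chapter III: Applications to Optimal Control

**1. The Maximum Principle as a Complementary System:** A *spline with $N$ pieces* will mean a function which is a polynomial of degree less than $d$ on each member of a partition of its domain into at most $N$ intervals. No continuity is required.

**1.1 Lemma:** *Let $A,B_1,H_0,H_1$ be constant matrices. Suppose that on an open interval*

$$\dot x\equiv Ax+B_1\upsilon,\qquad\mu\equiv H_0x+H_1\upsilon,$$

$$-\dot\pi\equiv A^T\pi+H_0^Ts,\qquad B_1^T\pi+H_1^Ts\equiv0,$$

*where $\equiv$ denotes equality up to polynomials of degree less than $d_0$. Suppose also that certain rows of the second relation state that the components of $\upsilon$ are among those of $\mu$. Then $\mu,s$ satisfy I.1.2(a), with $P,\widetilde P,\Delta$ depending only on the matrices and $d_0$.*

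**Proof:** Let $\psi(\zeta)=\det(\zeta-A)$ and

$$P(\zeta)=\psi(\zeta)\big(H_0(\zeta-A)^{-1}B_1+H_1\big).$$

Elimination of $x$ and $\pi$ gives $\psi(\partial)\mu\equiv P(\partial)\upsilon$ and $P(-\partial)^Ts\equiv0$.

Let $\mathcal B$ be the rows which reproduce $\upsilon$, so that $P_{\mathcal B}$ is $\psi$ times the identity. Put $\widetilde P_{\mathcal B}(\zeta)=-P_{\mathcal N}(-\zeta)^T$, and let $\widetilde P_{\mathcal N}(\zeta)$ be $\psi(-\zeta)$ times the identity. Then I.1.1 holds, and $\psi(-\partial)s\equiv\widetilde P(\partial)s_{\mathcal N}$. Take $\Delta(\zeta)=\zeta^{d_0}\psi(\zeta)\psi(-\zeta)$. ///

**1.2 Lemma:** *Consider a solution of a system on an open interval of length at most 1, with $G(J)\le G_0$ for all $J$, where $G_0\ge1$. Let $u$ take values in $Q$, and let its components be variables $\mu_i$, $i\in\mathcal L$, with $c_i=c$. For $0<\eta<\frac12$ there is a spline $\tilde u$ with values in $Q$ and $N$ pieces such that*

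$$N\lesssim(G_0/\eta)^\theta\log(1/\eta),\qquad\int|u-\tilde u|^2\lesssim N\eta/c+\eta .$$

**Proof:** On intervals of length at most $\eta$ at the two ends, use a constant in $Q$. Cut the rest into $O(\log(1/\eta))$ intervals $I$, of geometrically varying lengths, such that each $3I$ lies in the domain.

Bisect each $I$ repeatedly, stopping at $J$ as soon as $G(3J)\le\eta$. By II.1.1 this takes $O((G_0/\eta)^\theta)$ bisections. On each final interval $J$, definition I.1.3 supplies a polynomial with squared error at most $\eta/c$.

Finally compose with the Euclidean projection on $Q$. This does not increase the error. The projection is affine on each of finitely many polyhedra, so the degree is unchanged and the number of pieces is multiplied by a bounded factor. ///

**2. The Approximation Theorem:** We return to problem (1)-(2). Constants may now depend on its data, on $d$, and on a bound for $|x(0)|$.

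**2.1 Theorem:** *Let $d\ge6$ and let $b,h,q,y$ be of class $C^d$ on $[0,1]$. There is a constant $C$ with the following property. For every pair $x^*,u^*$ satisfying (2), and every $N\ge1$, there is a spline control $u$ with values in $Q$ and $N$ pieces whose trajectory from $x^*(0)$ satisfies*

$$\mathcal J(x,u)\le\mathcal J(x^*,u^*)+CN^{-d/12},$$

$$|x(1)-x^*(1)|+\|(Hw-h)_+\|_{L^2}\le CN^{-d/12}.$$

**Proof:** Let $0<\varepsilon<\frac12$. Divide $[0,1]$ into $\lceil\varepsilon^{-1/d}\rceil$ equal intervals, and on each replace the data by Taylor polynomials of degree less than $d$. This changes trajectories, costs, and constraints by $O(\varepsilon)$.

With the new data and $x(0)=x^*(0)$, minimize

$$\mathcal J(x,u)+\frac\varepsilon2\int_0^1|u|^2+\frac1{2\varepsilon}\int_0^1|(Hw-h)_+|^2+\frac1{2\varepsilon}|x(1)-x^*(1)|^2\tag{2.2}$$

over all measurable controls with values in $Q$. A minimizer $u_\varepsilon$ exists by convexity and weak compactness.

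The value of (2.2) at $u^*$ is $\mathcal J(x^*,u^*)+O(\varepsilon)$, and $\mathcal J$ is bounded. Hence $u_\varepsilon$ has cost at most $\mathcal J(x^*,u^*)+O(\varepsilon)$. Its terminal error and its violation are $O(\sqrt\varepsilon)$.

Along this solution put $e=(Hw-h)_+$, and let $\upsilon=(u,e)$. Describe $Q$ by finitely many inequalities $Su\le S_0$. We use the following variables.

| $\mu$ | $s$ | type |
|---|---|---|
| $u$ | $-\varepsilon u$ | $\mathcal L$ |
| $e$ | $-e/\varepsilon$ | $\mathcal L$ |
| $Rw-y$ | $-(Rw-y)$ | $\mathcal L$ |
| $h+e-Hw$ | $e/\varepsilon$ | $\mathcal C$ |
| $S_0-Su$ | $\sigma$ | $\mathcal C$ |

The first column defines $H_0$ and $H_1$ in 1.1, and $B_1=(B,0)$. None of these matrices depends on $\varepsilon$.

To define $\sigma$, write $q=(q_x,q_u)$ and solve

$$-\dot\pi=A^T\pi+H_0^Ts-q_x,\qquad\pi(1)=-(x(1)-x^*(1))/\varepsilon .$$

This equation does not involve $\sigma$, and $|\pi|\lesssim1/\varepsilon$. The gradient of (2.2) is $q_u$ less the $u$-component of $B_1^T\pi+H_1^Ts$, computed with $\sigma=0$.

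By optimality, the negative of the gradient is almost everywhere a nonnegative combination of the active rows of $S$. Choose such a combination with independent rows, taking the first possible set in a fixed order, and let $\sigma$ be its coefficients. Then $\sigma$ is measurable, complementary to $S_0-Su$, and $O(1/\varepsilon)$. The terms belonging to $e$ cancel, so

$$B_1^T\pi+H_1^Ts=(q_u,0).$$

By 1.1, the table is a solution of one fixed system in the interior of each of our equal intervals. Since $\mu$ is bounded and $s=O(1/\varepsilon)$, all gaps are $O(1/\varepsilon)$.

Apply 1.2 on each interval with $\theta=1/d$, $c=\varepsilon$, and $\eta=\varepsilon^3$. Here it is essential that the constant in II.1.1 does not depend on the $c_i$. We obtain a spline control $\tilde u$ with

$$N\lesssim\varepsilon^{-1/d}\,\varepsilon^{-4/d}\log(1/\varepsilon)\lesssim\varepsilon^{-6/d},\qquad\int_0^1|u_\varepsilon-\tilde u|^2\lesssim N\varepsilon^2\lesssim\varepsilon .$$

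On controls with values in $Q$, the cost, terminal point, and violation are Lipschitz in the $L^2$ norm. So all three errors of $\tilde u$, computed with the original data, are $O(\sqrt\varepsilon)$. Take $\varepsilon$ to be a suitable multiple of $N^{-d/6}$, and enlarge $C$ to cover small $N$. ///

**2.3 Remark:** A convex piecewise linear function of $w$, with finitely many pieces, may be added to the integrand of (1). Introduce a bounded auxiliary control which is required to lie above each linear piece, and charge for it linearly. An $L^2$ violation of these requirements changes the cost by no more than a constant times that violation.

**3. Regular Problems:** Under a regularity condition in the spirit of [19], the constraints can be satisfied exactly. In this section $x(0)$ is given, $x(1)$ is either free or prescribed, and the inequalities $Hw\le h$ involve only the state.

**3.1 Definition:** A trajectory is *strictly feasible* if its control lies in $Q$ and $Hw(t)<h(t)$ on $[0,1]$. A problem with free terminal point is *regular* if it has a strictly feasible trajectory. A problem with prescribed terminal point is *regular* if that point is interior to the set of terminal points of strictly feasible trajectories.

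**3.2 Corollary:** *Let the problem be regular, with data of class $C^d$, $d\ge6$. For all large $N$ there is a spline control with $N$ pieces which satisfies all constraints exactly, and whose cost exceeds the minimum by $O(N^{-d/18})$.*

**Proof:** Apply 2.1 to an optimal pair. The function $(Hw-h)_+$ is uniformly Lipschitz, so its maximum is bounded by a constant times the $2/3$ power of its $L^2$ norm. Thus the maximum violation and the terminal error are $O(N^{-d/18})$.

Step controls are dense in $L^1$. So there are finitely many fixed step controls with strictly feasible trajectories. If the terminal point is prescribed, we may choose them so that it is interior to the convex hull of their terminal points.

Mix the spline with a convex combination of these controls, giving the combination a weight which is a large multiple of $N^{-d/18}$. The combination can be chosen to cancel the terminal error, and it removes the violation. The cost changes by $O(N^{-d/18})$, and only a bounded number of break points is added. ///

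We have not tried to optimize the exponents in 2.1 and 3.2. When no penalty is needed, almost the full order of the polynomials is obtained.

**3.3 Theorem:** *Let the problem be regular, let $b,h,q,y$ be polynomials, and let $\frac c2|u|^2$, $c>0$, be added to the integrand of (1). Let $u^*$ be the optimal control. For every $d\ge1$ and $\delta>0$ there are splines $u_N$, with values in $Q$ and $N$ pieces, such that*

$$\|u^*-u_N\|_{L^2}=O(N^{-d+\delta}).$$

**Proof:** Regard the optimal value as a function of $h$, in the space of continuous functions, and of the terminal point if that is prescribed. It is convex and bounded below, and by regularity it is bounded above near the given data. It therefore has a subgradient there (see [16]).

This subgradient consists of a terminal multiplier and of finite nonnegative measures, each supported where the slack of its state constraint vanishes. The control $u^*$ minimizes the resulting Lagrangian over controls with values in $Q$.

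Proceed as in the proof of 2.1, with $c$ in place of $\varepsilon$ in the first row of the table. Omit $e$, and pair the slacks $h-Hw$ with these measures. Then $\pi$ has bounded variation and $\sigma$ is bounded. For a state constraint, I.1.2(b) holds because the slack is Lipschitz and vanishes on the support of its measure. Since $\mu$ is bounded and $s$ has finite mass, all gaps are bounded by a constant.

Lemma 1.2 gives $N\lesssim\eta^{-\theta}\log(1/\eta)$ pieces and squared error $O(\eta^{1-\theta}\log(1/\eta))$. Take $\theta$ close enough to $1/(2d+1)$. ///

Thus, in the problems of 3.3, cubic pieces achieve every order below four, however the optimal trajectory meets the state constraints.

**4. Variable Coefficients:** The class considered in Chapter III of [19] allows a convex cost which depends on time in a general way. We close by showing that arbitrary order is impossible there.

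Identify the plane with the complex numbers. Fix an integer $a\ge2$, and let $Q$ be a square containing the disc $|u|\le a+1$. Consider the problem:

$$\text{Minimize}\quad\int_0^1|t^au-(\mathrm i+at^{a-1})x|^2dt$$

$$\text{subject to}\quad\dot x=u\in Q,\qquad x(0)=0,\qquad x(1)=1 .$$

This has the form (1)-(2), except that $R$ is a polynomial in $t$.

**4.1 Theorem:** *The minimum is zero. If a spline control with $N$ pieces has cost at most $\varepsilon$ and $|x(1)-1|\le\varepsilon$, then*

$$\varepsilon\ge c_a\,(Nd)^{-4-3/(a-1)},$$

*where $c_a>0$ depends only on $a$.*

**Proof:** The trajectory

$$x^*(t)=t^a\exp\Big(\mathrm i\,\frac{1-t^{1-a}}{a-1}\Big)$$

has $|\dot x^*|\le a+1$, satisfies the end conditions, and has cost zero.

For any trajectory let $f=t^au-(\mathrm i+at^{a-1})x$. Then $|(x/x^*)'|=|f|\,t^{-2a}$. By the Schwarz inequality,

$$|x(t)/x^*(t)-1|\le\varepsilon+\sqrt\varepsilon\ t^{1/2-2a}.$$

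We may assume that $\varepsilon$ is smaller than a constant depending on $a$. The right side is then at most $\frac12$ for $t\ge t_0=(16\varepsilon)^{1/(4a-1)}$.

At those times in $[t_0,1]$ when $x^*$ is real, $\operatorname{Re}x$ therefore has the sign of $x^*$. This forces at least a constant times $t_0^{1-a}$ changes of sign. But $\operatorname{Re}x$ consists of $N$ polynomials of degree at most $d$, and changes sign at most $N(d+1)$ times. Hence $\varepsilon^{-(a-1)/(4a-1)}\le C_aNd$, which is the assertion. ///

## ACKNOWLEDGMENTS

The question studied here comes from the closing remarks of Van Slyke [19], whose treatment of control problems as linear programs follows Dantzig [4].

Several devices in the proofs are adapted from other fields. Division by $\xi+\zeta$ in I.2.3 is the basic operation in the calculus of differential forms of Willems and Trentelman [23]. The preservation of complementarity under weak limits is in the spirit of the compensated compactness of Murat [11] and Tartar. Choosing a basis by the degrees of minors is familiar from valuated matroids (Dress and Wenzel [7], Murota [12]). The induction through magnified limits is modeled on Federer's dimension reduction [8]. Bisection governed by a local error goes back to Birman and Solomjak [2]; see also Rice [14]. The principle that solutions may be far more regular for adaptive than for uniform approximation is due, for elliptic problems, to Dahlke and DeVore [5].
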